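# A short proof of local quadratic convergence for a Newton-like method

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the local convergence theorem for the improved Newton's method of Saheya, Chen, Sui and Wu. We assume that the Jacobian is Lipschitz with constant $\gamma$ near a root, and that its inverse at the root has norm at most $\mu$. Factoring the iteration matrix through a mean Jacobian gives solvability of each step and the quadratic rate from a single estimate. The proof recovers the published error constant and allows any constant larger than $\mu\gamma$ on a sufficiently small ball. An example shows that no constant smaller than $\mu\gamma$ is valid in general.

**Keywords:** Improved Newton's method, Mean Jacobian, Local convergence

**Mathematics Subject Classification:** 65H10

## Background

Consider a square system of nonlinear equations

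$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J$. For a sequence of iterates $x_k$, write $F_k=F(x_k)$ and $J_k=J(x_k)$. Starting from a rational model of $F$, Saheya et al. (2016) replaced the matrix $J_k$ in Newton's method by $J_k+F_kb_k^{\mathrm T}$, where the vector $b_k$ is computed from the last two iterates. Their Theorem 1 concerns a root $x_*$ near which $J$ is $\gamma$-Lipschitz and at which $\|J(x_*)^{-1}\|\le\mu$ (see Remark 1 for a misprint in this hypothesis). It asserts that, from every sufficiently close starting point, the iteration is well defined, converges to $x_*$, and satisfies

$$\|x_{k+1}-x_*\|\le\frac{\mu\gamma(m+\gamma)}{m}\,\|x_k-x_*\|^2,\qquad k=1,2,\ldots \tag{2}$$

In their proof, $m>0$ is a local lower bound for $\|F(u)-F(v)\|/\|u-v\|$.

That proof follows the treatment of Newton's method in Dennis and Schnabel (1993). It quotes two lemmas from the book, uses Newton's convergence theorem for the first step, applies the perturbation theorem to the iteration matrix, and then estimates the error separately. It also uses the inequality $\|F(x_1)-F(x_*)\|\le\gamma\|x_1-x_*\|$. This inequality does not follow from the hypotheses, because $\gamma$ is a Lipschitz constant of $J$ and not of $F$. Substituting a Lipschitz constant of $F$ changes the constant in (2).

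Several related results are known. Wu (2000) studied scalar iterations in which a multiple of the function value is added to the derivative. Wang and Wang (2021) proved local quadratic convergence of a Gauss–Newton-like method that also comes from a rational model. The general theory of inexact and perturbed Newton methods (Dembo et al. 1982; Kelley 1995) gives order two once the perturbation $F_kb_k^{\mathrm T}$ is shown to be $O(\|x_k-x_*\|)$. That route leaves most of the work inside the quoted theorem, and the constant in (2) must still be tracked. We know of no other published proof of (2).

In this paper we compare the iteration matrix with the mean of $J$ over the segment from $x_k$ to $x_*$. The mean Jacobian is a classical device, familiar from the integral mean value theorem and the analysis of secant methods (Ortega and Rheinboldt 1970). Our bound on $b_k$ is the Cauchy–Schwarz estimate of Saheya et al. (2016), with an explicit constant. The simplification comes from the fact that the mean Jacobian is a left factor of both $F_k$ and $F_kb_k^{\mathrm T}$, so it cancels from the step. What remains is the identity

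$$(I+E)(x_{k+1}-x_*)=E(x_k-x_*)$$

for one small matrix $E$, and the theorem follows from a bound on $\|E\|$. We need no convergence theorem for Newton's method, no separate analysis of the first step and no upper bound on $\|F_k\|$. No result from the literature is invoked.

The next section recalls the method. Section "Convergence analysis" contains the complete proof. Section "Examples", on which the proof does not depend, examines the constant and the radius. A short conclusion follows.

## The improved Newton's method

We use the Euclidean norm and the induced matrix norm, and write $N(x_*,r)=\{x:\|x-x_*\|\le r\}$. Set $b_0=0$. For $k\ge1$, let

$$s_{k-1}=x_k-x_{k-1},\qquad y_{k-1}=F_k-F_{k-1},\qquad b_k=\frac{y_{k-1}^{\mathrm T}(y_{k-1}-J_ks_{k-1})}{\|y_{k-1}\|^2\,\|s_{k-1}\|^2}\,s_{k-1}. \tag{3}$$

**Algorithm 1** (Saheya et al. 2016). Choose $x_0$. For $k=0,1,\ldots$, stop if $F_k=0$, and otherwise compute

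$$x_{k+1}=x_k-(J_k+F_kb_k^{\mathrm T})^{-1}F_k. \tag{4}$$

If the algorithm stops, we continue the sequence as a constant. A positive stopping tolerance only truncates the sequence, so we omit it.

## Convergence analysis

**Assumption 1** The function $F$ is continuously differentiable on an open convex set $D\supset N(x_*,r)$, where $r>0$ and $F(x_*)=0$. There are constants $\mu,\gamma>0$ such that

(i) $J(x_*)$ is nonsingular and $\|J(x_*)^{-1}\|\le\mu$;

(ii) $\|J(u)-J(v)\|\le\gamma\|u-v\|$ for all $u,v\in D$.

One lemma supplies all the calculus that we need.

**Lemma 1** *Let Assumption 1 hold, let $0<\varepsilon\le r$, and suppose that $\sigma:=1/\mu-\gamma\varepsilon>0$. For any $u,v\in N(x_*,\varepsilon)$ there is a nonsingular matrix $A$ with*

$$F(u)-F(v)=A(u-v),\qquad \|J(u)-A\|\le\frac\gamma2\|u-v\|,\qquad \|A^{-1}\|\le\frac1\sigma .$$

*Proof* Take $A=\int_0^1J(u+t(v-u))\,dt$. The first relation is the fundamental theorem of calculus. The second follows by integrating $\|J(u)-J(u+t(v-u))\|\le\gamma t\|u-v\|$. The segment lies in $N(x_*,\varepsilon)$, so $\|A-J(x_*)\|\le\gamma\varepsilon$. Hence $\|Aw\|\ge\|J(x_*)w\|-\gamma\varepsilon\|w\|\ge\sigma\|w\|$ for every $w$, which gives nonsingularity and the third relation. □

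**Theorem 1** *Let Assumption 1 hold, and let $0<\varepsilon\le r$ satisfy $3\mu\gamma\varepsilon<1$. For every $x_0\in N(x_*,\varepsilon)$, the sequence generated by Algorithm 1 is well defined, stays in $N(x_*,\varepsilon)$, converges to $x_*$, and satisfies*

$$\|x_{k+1}-x_*\|\le\frac{\mu\gamma}{1-2\mu\gamma\varepsilon}\,\|x_k-x_*\|^2,\qquad k=0,1,\ldots \tag{5}$$

*In particular, for every $m>0$, these conclusions and* (2) *hold with $\varepsilon=\min\{r,\,1/(3\mu(m+\gamma))\}$.*

*Proof* Put $e_k=x_k-x_*$ and $\sigma=1/\mu-\gamma\varepsilon$, so that $\sigma>2\gamma\varepsilon$. Suppose that the algorithm has produced $x_0,\ldots,x_k\in N(x_*,\varepsilon)$. Let $A$ be the matrix of Lemma 1 for $(u,v)=(x_k,x_*)$, so that $F_k=Ae_k$. If $F_k=0$, then $x_k=x_*$ and we are done. Assume that $F_k\ne0$.

If $k\ge1$, then $s_{k-1}\ne0$ by (4), because $F_{k-1}\neq0$. Lemma 1 for $(u,v)=(x_k,x_{k-1})$ gives $\|y_{k-1}\|\ge\sigma\|s_{k-1}\|>0$ and $\|y_{k-1}-J_ks_{k-1}\|\le\frac\gamma2\|s_{k-1}\|^2$. Thus $b_k$ is defined, and by the Cauchy–Schwarz inequality

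$$\|b_k\|\le\frac{\|y_{k-1}-J_ks_{k-1}\|}{\|y_{k-1}\|\,\|s_{k-1}\|}\le\frac{\gamma}{2\sigma}.$$

The bound $\|b_k\|\le\gamma/(2\sigma)$ also holds for $b_0=0$.

Since $F_k=Ae_k$, we can factor

$$J_k+F_kb_k^{\mathrm T}=A(I+E),\qquad E=A^{-1}(J_k-A)+e_kb_k^{\mathrm T}. \tag{6}$$

Each of the two terms of $E$ has norm at most $\gamma\|e_k\|/(2\sigma)$, so

$$\|E\|\le\frac\gamma\sigma\|e_k\|\le\frac{\gamma\varepsilon}{\sigma}<\frac12 .$$

Therefore $I+E$ is injective, hence nonsingular, and $x_{k+1}$ is defined. The matrix $A$ cancels from (4), leaving $e_{k+1}=e_k-(I+E)^{-1}e_k$, that is,

$$(I+E)e_{k+1}=Ee_k. \tag{7}$$

Taking norms gives $(1-\gamma\varepsilon/\sigma)\|e_{k+1}\|\le(\gamma/\sigma)\|e_k\|^2$, which is (5). Consequently $\|e_{k+1}\|\le q\|e_k\|$ with $q=\mu\gamma\varepsilon/(1-2\mu\gamma\varepsilon)<1$. This closes the induction and proves convergence.

Finally, the stated choice of $\varepsilon$ gives $3\mu\gamma\varepsilon\le\gamma/(m+\gamma)<1$. Hence $1-2\mu\gamma\varepsilon\ge m/(m+\gamma)$, and (5) implies (2). □

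**Remark 1** In Saheya et al. (2016), Assumption 1(i) is printed as $\|J(x_*)\|\le\mu$, but the proof uses $\|J(x_*)^{-1}\|\le\mu$. We have stated the latter. With the printed condition and the value of $m$ used in their proof, (2) can fail (Example 2). If one keeps the printed condition and asks only that (2) hold for *some* $m>0$, that statement also follows from Theorem 1. Indeed, apply (5) with $\|J(x_*)^{-1}\|$ in place of $\mu$, and then take $m$ small, since the constant in (2) tends to infinity as $m\to0$.

## Examples

### The best error constant

The constant in (5) tends to $\mu\gamma$ as $\varepsilon\to0$. The first example shows that this limit cannot be lowered under Assumption 1.

**Example 1** Let $f(x)=x-x|x|/2$ on $\mathbb R$. Then $f'(x)=1-|x|$, and Assumption 1 holds with $x_*=0$ and $\mu=\gamma=1$. We claim that for $0<|x_0|\le1/5$, no iterate vanishes and

$$\lim_{k\to\infty}\frac{|x_{k+1}|}{|x_k|^2}=1=\mu\gamma. \tag{8}$$

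Theorem 1 with $\varepsilon=1/5$ gives $|x_{k+1}|\le\frac53|x_k|^2\le\frac13|x_k|$. At step $k$ we have $A=1-|x_k|/2$, so (6) and (7) become

$$E_k=-\frac{|x_k|}{2-|x_k|}+x_kb_k,\qquad x_{k+1}=\frac{E_k}{1+E_k}\,x_k,\qquad |E_k|<\frac12 .$$

Clearly $E_0<0$. Suppose that $x_{k-1}\ne0$ and $E_{k-1}<0$. Then $x_k$ is nonzero and has the opposite sign to $x_{k-1}$. With $p=|x_{k-1}|$ and $t=|x_k|/p\le1/3$, we have

$$\frac{x_k}{s_{k-1}}=\frac{t}{1+t},\qquad \frac{y_{k-1}}{s_{k-1}}=1-\frac{p(1+t^2)}{2(1+t)},\qquad J_k=1-pt .$$

Substitution in (3) yields

$$x_kb_k=-|x_k|\,\frac{1-2t-t^2}{(1+t)\bigl(2(1+t)-p(1+t^2)\bigr)}<0 .$$

Hence $E_k<0$, and by induction these formulas hold for all $k\ge1$. As $k\to\infty$, both $p$ and $t\le\frac53p$ tend to zero. Thus $E_k/|x_k|\to-\frac12-\frac12=-1$, which proves (8).

### The hypothesis and the radius

**Example 2** Multiplying $F$ by a nonzero constant does not change the iterates, so (8) also holds for $F=f/2$. For this function $|J(0)|=1/2$ and $\gamma=1/2$, and $m=1/4$ bounds the difference quotients from below on $[-1/2,1/2]$. The printed condition $|J(0)|\le\mu$ would permit $\mu=1/2$. The constant in (2) would then be $3/4$, contradicting (8). So $\mu$ must be read as a bound on the inverse.

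The original theorem asserts only that some radius $\varepsilon>0$ exists. Its proof selects $\min\{r,\,2m/(\mu\gamma(2m+\gamma))\}$, which differs from our choice. The last example shows that this value cannot be kept in general.

**Example 3** Let $F(x)=x-x|x|/200$ on $\mathbb R$, with $\mu=1$, $\gamma=1/100$ and $r=80$. The number $m=1/5$ bounds the difference quotients from below on $N(0,r)$, and the value above equals $80$. Starting from $x_0=80$, we obtain

$$x_1=-160,\qquad b_1=-\frac{7}{600},\qquad x_2=-\frac{5120}{17}.$$

Thus $|x_2|>301$, whereas (2) would require $|x_2|\le268.8$.

## Conclusion

Under Assumption 1, the local convergence theorem for the improved Newton's method follows from one lemma on mean Jacobians and the factorization (6). The same bound on $E$ shows that each step exists and that the error decreases quadratically. The argument proves the published estimate (2) for every $m>0$, gives an explicit radius, and avoids the unjustified inequality in the original proof. Its limiting constant $\mu\gamma$ is the best possible under these hypotheses. We do not claim that the radius is optimal.
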